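# Low-degree detectability threshold of a labeled stochastic block model with unknown modular structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Detectability thresholds are usually derived under the Nishimori condition, that is, for an observer who knows the model. We show that, for low-degree polynomial estimators, not knowing the model moves the threshold, and we find its new position. We consider a sparse labeled stochastic block model with $N$ vertices, a fixed number $p$ of edge types, and $q$ modules, where $q\to\infty$ and $q\le N^{1/20}$. Each edge type pairs up the modules by its own perfect matching and has a known signal-to-noise ratio $s_\alpha$. When the matchings are known, the threshold for almost all of them is the Kesten–Stigum bound $\sum_\alpha s_\alpha=1$. When they are unknown, it is $\rho=1$, where $\rho$ is the spectral radius of the walk with weights $s_\alpha$ on the free product of $p$ copies of $\mathbb Z_2$. For $\rho>1$, a polynomial-time algorithm detects the modules for every choice of matchings. For $\rho<1$, there is $\delta>0$ such that every polynomial of degree at most $q^\delta$ fails for almost all choices, although exhaustive search succeeds down to the Kesten–Stigum bound. The two thresholds coincide for $p\le2$ and differ for every $p\ge3$.

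## I. Introduction

The planted modules of a sparse stochastic block model (SBM) can be detected efficiently only when they are sufficiently pronounced. Decelle *et al.* [1] predicted that the boundary is the Kesten–Stigum (KS) bound, where belief propagation (BP) leaves its uninformative fixed point. This was proved for two symmetric modules [2,3]. For a single type of edge, the bound is reached by the nonbacktracking matrix, whose definition involves no model parameter [4].

The labeled SBM [5], which has several types of edges, is different in this respect. Its KS bound is also attainable, but the algorithms weight the edges using the true parameters [6,7]. Kawamoto [8] asked what happens when the parameters must be learned. His heuristic and numerical analysis of the expectation–maximization (EM) algorithm gave a threshold worse than the KS bound, and he suggested that information in high-dimensional models may be algorithmically infeasible to extract. The analysis concerns one algorithm with a given initial condition. It also assumes that the matrix $W$, which specifies the densely connected pairs of modules, is given and is common to all edge types.

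In this study, we ask whether there is an algorithmic threshold that a better algorithm cannot remove. We let each edge type have its own unknown matrix $W^\alpha$. We take the simplest matrices with constant row sums, namely perfect matchings, and we let the number $q$ of modules grow, with $q\le N^{1/20}$. The average degrees, the strengths of the edge types, and $q$ are known to the observer.

We measure the complexity of an estimator by its polynomial degree [9,10]. Degree $O(\log N)$ captures the standard spectral and path-counting methods, and failure at much higher degree is commonly taken as evidence of computational hardness. With known parameters, this criterion reproduces the KS bound of the standard SBM, both for fixed $q$ [11] and for $q\le N^{1/2-\varepsilon}$ [12].

We determine the resulting threshold exactly. It is given by Kesten's spectral radius [13] of a walk on a free product of groups, and it is strictly worse than the KS bound once there are three edge types. When $q$ is a power of $N$, the region between the two thresholds has three properties for almost all matchings:

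- The modules can be found in polynomial time if the matchings are given.
- They can be found by exhaustive search if the matchings are not given.
- Without the matchings, polynomials of degree $N^{\delta'}$ fail, for some $\delta'>0$.

The closest earlier result is due to Lei, Zhang, and Zhu [14]. For two modules and a diverging number of layers with unknown signs, they found a low-degree gap of the order of the square root of that number. Their lower bound is for hypothesis testing and is sharp up to logarithmic factors. For a fixed number of layers, Gong, Huang, and Li [15] showed that a contextual multilayer model has no gap. Here the number of edge types and the average degree are fixed, the lower bound is for estimation, and the constant is sharp.

The proofs use the path estimators of Hopkins and Steurer [9] and the dual certificates of Sohn and Wein [11]. They also use the strong convergence of random permutations, discovered by Bordenave and Collins [16,17], which we approach by the polynomial method of Chen, Garza-Vargas, Tropp, and van Handel [18].

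Section II defines the model, and Sec. III states the results. Sections IV and V treat the detectable and undetectable phases. Section VI describes the phase diagram, and Sec. VII concludes. The estimates on random matchings are proved in the Appendices.

## II. Labeled SBM with type-dependent structures

Let $q$ be even. A *structure* is a tuple $W=(W^1,\dots,W^p)$ of adjacency matrices of perfect matchings on $\{1,\dots,q\}$. A property holds for *almost all* $W$ if the fraction of structures that have it tends to one.

Each of the $N$ vertices receives an independent uniform module $\sigma_i$. Given $\sigma$, the labels $A_{ij}\in\{0,1,\dots,p\}$ of the pairs are independent, and $0$ denotes a nonedge. For $\alpha\ge1$, the label is $\alpha$ with probability $c^\alpha_{\sigma_i\sigma_j}/N$, where

$$\boldsymbol c^\alpha=\Delta c_\alpha W^\alpha+c^\alpha_{\rm out}\mathbf 1\mathbf 1^\top,\qquad \Delta c_\alpha=qc_\alpha\theta_\alpha,\qquad c^\alpha_{\rm out}=c_\alpha(1-\theta_\alpha).$$

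Thus $c_\alpha>0$ is the average degree of type $\alpha$, and $\theta_\alpha\in(0,1)$ is its strength. With $T_\alpha=W^\alpha-\mathbf 1\mathbf 1^\top/q$,

$$\mathbb P(A_{ij}=\alpha\mid\sigma)=\frac{c_\alpha}{N}\left[1+q\theta_\alpha T_\alpha(\sigma_i,\sigma_j)\right].\tag{1}$$

**Standing assumptions.** The numbers $p,c_\alpha,\theta_\alpha$ are fixed, while $N,q\to\infty$ with $q\le N^{1/20}$. Estimators may depend on all of these. The letter $C$ denotes constants independent of $N$, $q$, and $W$.

Let $s_\alpha=c_\alpha\theta_\alpha^2$. A *word* $w$ is a sequence of types, and $s_w,\theta_w,T_w$ are the corresponding products. Each word has a value in the group

$$\Gamma=\langle 1,\dots,p\mid\alpha^2=\mathrm{id}\rangle .$$

The matrices $T_w$ form an orthogonal representation of $\Gamma$ on $\mathbf 1^\perp$. Its character is $\chi_W(w)=\operatorname{tr}T_w=\operatorname{fix}_W(w)-1$, where $\operatorname{fix}_W(w)$ counts the fixed points of the product of matchings.

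Let $\lambda$ be the regular representation of $\Gamma$, and let $\mathsf P=\sum_\alpha s_\alpha\lambda(\alpha)$. The thresholds are expressed by

$$S=\sum_\alpha s_\alpha,\qquad \rho=\|\mathsf P\|=\min_{t\ge0}\Big[2t+\sum_\alpha\big(\sqrt{t^2+s_\alpha^2}-t\big)\Big].\tag{2}$$

The last equality is the Akemann–Ostrand formula [19]. The bracket is convex in $t$, equals $S$ at $t=0$, and has slope $2-p$ there. Hence $\rho=S$ for $p\le2$, and $\rho<S$ for $p\ge3$.

We write $\mu_k(g)$ for the sum of $s_w$ over the words of length $k$ with value $g$. Then $\mu_k=\mathsf P^k\delta_{\rm id}$, so $\|\mu_k\|_2\le\rho^k$.

## III. Detectability thresholds

Let $x_{ij}=q\,1\{\sigma_i=\sigma_j\}-1$ and $x=x_{12}$. Then $\mathbb Ex=0$ and $\mathbb Ex^2=q-1$. We score an estimator $f(A)$ by its reduction of the mean squared error when the structure is $W$:

$$\operatorname{gain}_W(f)=\mathbb Ex^2-\mathbb E(f-x)^2=2\,\mathbb E[fx]-\mathbb Ef^2 .$$

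A gain of order $q$ yields a partition whose expected overlap with $\sigma$ is bounded away from zero (Sec. IV D). The degree of $f$ is its degree as a polynomial in the indicators $1\{A_{ij}=\alpha\}$.

**Theorem 1 (unknown structure).**

(a) *If $\rho>1$, there are $\varepsilon>0$ and a polynomial $f$ of degree $O(\log N)$ such that $\operatorname{gain}_W(f)\ge\varepsilon q$ for every $W$ and all large $N$. A randomized polynomial-time algorithm that is not given $W$ has the same guarantee.*

(b) *If $\rho<1$, there is $\delta>0$ with the following property. For every $\varepsilon>0$ and every sequence of polynomials $f$ of degree at most $q^\delta$, almost all $W$ satisfy $\operatorname{gain}_W(f)<\varepsilon$.*

**Theorem 2 (Nishimori condition and exhaustive search).**

(a) *If $S>1$, there is $\varepsilon>0$ such that, for almost all $W$, some polynomial of degree $O(\log N)$ depending on $W$ has gain at least $\varepsilon q$. So does a randomized polynomial-time algorithm that is given $W$.*

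(b) *If $S<1$, the supremum of $\operatorname{gain}_W(f)$ over all $W$ and all $f$ of degree at most $N^{1/20}$ tends to zero.*

(c) *If $S>1$, there is $\varepsilon>0$ such that an algorithm that is not given $W$, running in time $q^{pq}N^{O(1)}$, has gain at least $\varepsilon q$ for almost all $W$.*

The two thresholds come from the operator

$$X_{WW'}=\sum_\alpha s_\alpha T_\alpha\otimes T'_\alpha,\tag{3}$$

which compares two structures $W$ and $W'$ along a path. For $W'=W$, its norm is $S$. For independent random structures, its norm is at most $\rho+o(1)$ with high probability.

When $p\le2$, Theorem 1(b) follows from Theorem 2(b), and Theorem 2(a,c) follow from Theorem 1(a). We therefore assume $p\ge3$ when proving those three statements.

## IV. Detectable phase

### A. Weighted paths

If the types along a path multiply to the identity in $\Gamma$, the path is evidence that its endpoints share a module, whatever $W$ is. The estimator for an unknown structure uses only these paths. We treat it together with the estimator for a known structure.

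| | weight $\phi(w)$ | rate $R$ | normalization $\mathcal Z$ |
|---|---|---|---|
| $W$ unknown | $1\{w=\mathrm{id}\}$ | $\rho$ | $\mu_k(\mathrm{id})$ |
| $W$ known | $\chi_W(w)/q$ | $S$ | $S^k/q^2$ |

Assume $R>1$. Let $k$ be an even integer close to a large constant times $\log N$, so that in particular $R^k\ge N^2$. Define

$$f=\frac N{\mathcal Z}\sum_P\phi(w_P)B_P,\qquad B_P=\prod_{(ij,\alpha)\in P}\theta_\alpha\Big(1\{A_{ij}=\alpha\}-\frac{c_\alpha}N\Big).\tag{4}$$

The sum is over self-avoiding paths $P$ of length $k$ from $1$ to $2$ in the complete graph, each carrying a word $w_P$ of types. Let $Q_m(u)=\sum_{|v|=m}s_v\phi(uv)T_v$.

**Lemma 1.** *In both cases,*

$$\mathcal Z\,\mathbb E[fx]=(1-o(1))\sum_{|w|=k}s_w\phi(w)\chi_W(w),\tag{5}$$

$$\mathcal Z^2\,\mathbb Ef^2\le\sum_{n=0}^{k-2}(n+1)\sum_{|u|=n}s_u\|Q_{k-n}(u)\|_{\rm HS}^2+\frac{Ck^9q^4}{N}R^{2k}.\tag{6}$$

*Proof.* By Eq. (1), a path from $i$ to $j$ with word $v$ satisfies

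$$\mathbb E[B_P\mid\sigma_i,\sigma_j]=N^{-|v|}s_v\,qT_v(\sigma_i,\sigma_j).\tag{7}$$

There are $(1-o(1))N^{k-1}$ underlying paths in Eq. (4), and Eq. (5) follows.

For the second moment, take two underlying paths that share $n$ pairs, and let their intersection have $t$ components, isolated vertices included. Their union has $2k-n$ pairs and $2k-n-t$ vertices besides $1$ and $2$. Each component is specified by two positions, a length, and an orientation. Hence there are at most $(2(k+1)^3)^t$ intersection patterns.

Suppose that a shared pair has types $\alpha$ and $\beta$ in the two paths. Take the mean of the product of its two factors given $\sigma$, and average it over the module of either endpoint. The result is $\Sigma_{\alpha\beta}/N$, where

$$\Sigma_{\alpha\beta}=\theta_\alpha\theta_\beta(\delta_{\alpha\beta}c_\alpha-c_\alpha c_\beta/N),\qquad 0\preceq\Sigma\preceq\operatorname{diag}(s_\alpha).$$

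The same average of the absolute value of that conditional mean is at most $s_\alpha(\delta_{\alpha\beta}+C/N)/N$.

The unshared pairs form $2t-2$ arcs. We apply Eq. (7) to each arc and bound the entries of $T_v$ by one. We then average along the shared components.

To sum over types, observe that if all but $m$ letters of $w$ are fixed, the sum of $|\phi(w)|$ over the other letters, with weights $s_\alpha$, is at most $R^m$. For known $W$, this holds because $|\phi|\le1$. For unknown $W$, the sum is a matrix element of a product of unitaries and $m$ copies of $\mathsf P$.

We sum over the unshared types of the second path, then over its shared types, and then over the types of the first path. Each pattern contributes at most

$$2N^{2-t}q^{2t-2}R^{2k-n}\tag{8}$$

to $\mathcal Z^2\mathbb Ef^2$, even if every term is replaced by its absolute value. The patterns with $t=1$ (for which $n=k$) and with $t\ge3$ therefore give the last term of Eq. (6).

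If $t=2$, the paths share an initial and a final segment and are otherwise disjoint. There are $n+1$ ways to divide $n$ between these segments. We average along them starting from vertices $1$ and $2$, and we use $\phi(u_1vu_2)=\phi(u_2u_1v)$. Up to a factor in $[0,1]$ from the choice of vertices, the contribution is

$$\sum_{|u|=|u'|=n}\Sigma^{\otimes n}_{uu'}\langle Q_{k-n}(u),Q_{k-n}(u')\rangle_{\rm HS}\le\sum_{|u|=n}s_u\|Q_{k-n}(u)\|_{\rm HS}^2 .\qquad\square$$

### B. Proofs of Theorems 1(a) and 2(a)

It suffices to show $\mathbb E[fx]\ge q/2$ and $\mathbb Ef^2\le Cq$. A small constant multiple of $f$ then has gain of order $q$.

*Unknown structure.* Equation (5) gives $\mathbb E[fx]=(1-o(1))(q-1)$. Moreover,

$$\|Q_m(u)\|^2_{\rm HS}=(q-1)\mu_m(u^{-1})^2,\qquad\sum_{|u|=n}s_u\mu_{k-n}(u^{-1})=\mu_k(\mathrm{id})=\|\mu_{k/2}\|_2^2 .$$

The ratios $\|\mu_{j+1}\|_2/\|\mu_j\|_2$ are nondecreasing by the Cauchy–Schwarz inequality, and their limit is $\rho$ [13]. Fix $b\in(1,\rho)$. For $m\le k$ and every $g$,

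$$\mu_m(g)\le\|\mu_{\lfloor m/2\rfloor}\|_2\|\mu_{\lceil m/2\rceil}\|_2\le Cb^{-(k-m)}\mathcal Z .$$

The sum in Eq. (6) is therefore at most $Cq\mathcal Z^2\sum_n(n+1)b^{-n}$. The last term is $o(\mathcal Z^2)$, because $\mathcal Z=\rho^kN^{-o(1)}$. These bounds do not depend on $W$.

*Known structure.* Regard $X_{WW}$ as acting on matrices on $\mathbf 1^\perp$. The identity is an eigenvector with eigenvalue $S$. Since $k$ is even, the sum in Eq. (5) is $\operatorname{tr}X_{WW}^k/q\ge S^k/q$, so $\mathbb E[fx]\ge q/2$.

Fix $b$ with $\max(\rho,\sqrt S)<b<S$. By Lemma 5 in Appendix B, for almost all $W$ the other eigenvalues of $X_{WW}$ have modulus at most $b$. In an orthonormal basis of $\mathbf 1^\perp$, this gives

$$\Big|\sum_{|v|=m}s_v(T_v)_{ij}(T_v)_{i'j'}-\frac{S^m\delta_{ii'}\delta_{jj'}}{q-1}\Big|\le b^m .$$

Consequently, $\|qQ_m(u)-S^mT_u^\top/(q-1)\|_{\rm HS}\le q^3b^m$. The sum in Eq. (6) is then at most $CS^{2k}/q^3+Ck^2q^4b^{2k}$. This is at most $Cq\mathcal Z^2$ if $k/\log N$ is large enough. The last term of Eq. (6) is again $o(\mathcal Z^2)$.

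*Running time.* We use color coding [20], as in Ref. [9]. Color the vertices randomly with $k+1$ colors. A given path receives distinct colors with probability $\pi\ge\exp(-k-1)$. For each of the $p^k$ words, dynamic programming sums over such paths in time $2^kN^{O(1)}$.

Average over $m$ colorings and divide by $\pi$. This multiplies the terms of Eq. (4) by random variables with mean one and covariances at most $1/(m\pi)$ in absolute value. By Eq. (8), the added mean squared error is at most $N^{O(1)}/(m\pi)$. A polynomial number of colorings thus suffices. $\square$

### C. Proof of Theorem 2(c)

Set aside the last $\lceil N^{0.9}\rceil$ vertices. The other $N'$ vertices carry the same model with every $c_\alpha$ multiplied by $N'/N=1-o(1)$, which does not affect the estimates above. For each of the at most $q^{pq}$ candidate structures, compute the estimator of Theorem 2(a) for every ordered pair of these $N'$ vertices. Clip its values $f_{ij}$ to $[-1,q-1]$.

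Write $\langle\cdot\rangle$ for the average over these pairs. For almost all $W$, the true candidate satisfies $\mathbb E\langle2fx-f^2\rangle\ge\varepsilon q$. It remains to estimate $\langle fx\rangle$ for every candidate.

Condition on the $N'$ vertices, their modules, and the computed estimates. Except with superpolynomially small probability, all modules have size $(1+O(N^{-1/3}))N'/q$. Each reserved vertex then has exactly two type-1 neighbors among the $N'$ vertices with probability bounded below, independently of the others. Since $T_1^2=I-\mathbf 1\mathbf 1^\top/q$, this pair of neighbors, in random order, has the law

$$(1+O(N^{-1/3}))\,(1+\theta_1^2x_{ij})/N'^2 .$$

By Hoeffding's inequality and a union bound, the mean of $f_{ij}$ over these samples is $\langle f\rangle+\theta_1^2\langle fx\rangle+o(1)$ for all candidates simultaneously. The failure probability is superpolynomially small.

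We select the candidate with the largest estimated value of $\langle2fx-f^2\rangle$. By exchangeability of the $N'$ vertices, the resulting gain is at least $\varepsilon q-o(1)$. $\square$

### D. From the gain to a partition

Suppose that the gain is at least $\varepsilon q$, and put $y_{ij}=(f_{ij}+1)/q$. Then $\mathbb Ey_{ij}^2\le4/q$ and $\mathbb E[y_{ij}\mid\sigma_i=\sigma_j]\ge\varepsilon/2$. Say that $i$ *marks* $j$ if $y_{ij}\ge\varepsilon/4$. By the Markov and Cauchy–Schwarz inequalities, there are in expectation at most $CN^2/q$ marks, of which at least $N^2/(Cq)$ are correct.

Discard the vertices marked more than $KN/q$ times. Modules have size at most $2N/q$ with overwhelming probability, so half of the correct marks survive in expectation if $K$ is a large constant. Now draw $\lfloor q/(2K+4)\rfloor$ random pivots, and assign $j$ to a pivot if it is the only pivot marking $j$.

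Given a pivot $i$ and a surviving correct mark on $j$, with probability at least $1/2$ no other pivot marks $j$ or lies in the module of $i$. The expected fraction of correctly classified vertices, up to relabeling, is therefore bounded away from zero.

## V. Undetectable phase

A comparison with the Erdős–Rényi graph cannot give the lower bound, because short cycles distinguish the two models when $q$ is large (compare Ref. [12]). We bound the gain directly.

### A. A criterion involving two replicas

Given a function $\bar\chi$ on words, define

$$G_k(W,W')=\sum_{|w|=k}s_w\,[\chi_W(w)-\bar\chi(w)]\,[\chi_{W'}(w)-\bar\chi(w)].\tag{9}$$

**Proposition 1.** *Fix $a<1$, and let $1\le D\le N^{1/20}$ and $|\bar\chi|\le2q$. Let $W,W'$ be independent structures with a common law, which may depend on $N$. Suppose that, with probability at least $1-(Dq)^{-4D}$,*

$$\|X_{WW'}\|\le a\qquad\text{and}\qquad\sum_{k=1}^D|G_k|\le\eta,\tag{10}$$

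*where $D^2\eta\to0$. Then the supremum of $\mathbb E\operatorname{gain}_W(f)$ over all $f$ of degree at most $D$ tends to zero.*

*Proof.* As in Ref. [11], we construct a random variable $U$ with $\mathbb E[Uf]=\mathbb E[xf]$ for all such $f$. The average gain is then $2\mathbb E[Uf]-\mathbb Ef^2\le\mathbb EU^2$. We will show that $\mathbb EU^2\to0$.

*Step 1: a basis.* For a typed pair $e=(ij,\alpha)$, put

$$I_e=1\{A_{ij}=\alpha\},\qquad\omega_e=c_\alpha/N,\qquad K_e=q\theta_\alpha T_\alpha(\sigma_i,\sigma_j),\qquad Y_e=I_e/\omega_e-1 .$$

Thus $\mathbb E[Y_e\mid\sigma,W]=K_e$. Below, $H$ and $H'$ are simple graphs with at most $D$ typed edges, and a subscript $H$ denotes a product over edges. The $Y_H$ span the polynomials of degree at most $D$.

A *free cycle* of $H$ is a component that is a cycle avoiding vertices $1$ and $2$. We read its word from its smallest vertex toward the smaller neighbor. Define $\tilde Y_H$ by replacing, in $Y_H$, the factor $Y_Z$ of each free cycle $Z$ with $Y_Z-\theta_Z\bar\chi(Z)$. This change is unitriangular, so the $\tilde Y_H$ have the same span.

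Call $H$ *leafless* if no vertex other than $1$ and $2$ has degree one. The empty graph is leafless.

*Step 2: dual variables.* Given $(\sigma,W)$, let $\pi_e=\omega_e(1+K_e)$ be the mean of $I_e$, and let $\pi^0_{ij}\ge1-Cq/N$ be the probability of a nonedge. Put

$$\psi_e=I_e-\frac{\pi_e}{\pi^0_{ij}}1\{A_{ij}=0\}.$$

For $e,e'$ on the same pair, and conditionally on $(\sigma,W)$,

$$\mathbb E\psi_e=0,\qquad\mathbb E[\psi_eY_{e'}]=\delta_{ee'}(1+K_e),\qquad\big(\mathbb E[\psi_e\psi_{e'}]\big)\preceq\operatorname{diag}(\pi_e)/\pi^0_{ij}.\tag{11}$$

Let $\Phi_W(H)=\mathbb E_\sigma\prod_{e\in H}(1+K_e)$ and $\Lambda=1/(1-\max_\alpha\theta_\alpha)$. A forest has $\Phi_W=1$, and $1+K_e\ge1/\Lambda$. Hence $\Phi_W(H)\ge\Lambda^{-\operatorname{cyc}(H)}$, where $\operatorname{cyc}$ is the cycle rank.

For real coefficients $u_H$, set

$$U=\sum_{H\text{ leafless}}u_H\frac{\psi_H}{\Phi_W(H)},\qquad\|u\|^2=\sum_Hu_H^2\,\omega_H\Lambda^{\operatorname{cyc}(H)}.$$

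Equation (11) and $\mathbb E_\sigma\pi_H=\omega_H\Phi_W(H)$ give $\mathbb EU^2\le2\|u\|^2$. The required identities are

$$\sum_Hu_HM(H,H')=y_{H'},\qquad M(H,H')=\mathbb E\frac{\psi_H\tilde Y_{H'}}{\Phi_W(H)},\qquad y_{H'}=\mathbb E[x\tilde Y_{H'}].\tag{12}$$

By Eq. (11), $M(H,H')=0$ unless $H\subseteq H'$, and $M(H,H)=1$. If $H'$ has a leaf $i\notin\{1,2\}$, no leafless $H\subseteq H'$ contains $i$. Averaging over $\sigma_i$ then makes both sides of Eq. (12) vanish.

The remaining equations form a system $(I+\mathcal N)u=y$ on leafless graphs, where $(\mathcal Nu)_{H'}=\sum_{H\subsetneq H'}u_HM(H,H')$. It suffices to prove that $\|\mathcal N\|\to0$ and $\|y\|\to0$.

*Step 3: summing over types.* Let $H\subsetneq H'$ be leafless, and let $J=H'\setminus H$. A vertex of $J$ is a *node* if it lies in $V(H)\cup\{1,2\}$ or has degree at least three in $J$. All other vertices of $J$ have degree two in $H'$. Thus $J$ splits into $b$ segments between nodes, of lengths $n_1,\dots,n_b$, and $r$ cycles without nodes, of lengths $k_1,\dots,k_r$. The two ends of a segment may coincide.

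A free cycle of $H'$ either lies in $H$ or is one of these $r$ cycles. In the first case, its term $\theta_Z\bar\chi(Z)$ does not contribute to $M$. Averaging over the vertices of $J$ that are not nodes gives

$$M(H,H')=\mathbb E_W\Big[\prod_{\text{cycles }Z}\theta_Z[\chi_W(Z)-\bar\chi(Z)]\int\prod_{\text{segments}}q\theta_wT_w(\sigma_i,\sigma_j)\,d\nu_{H,W}(\sigma)\Big].$$

Here a segment has word $w$ and ends $i,j$, and $\nu_{H,W}$ is the probability measure with density $\prod_{e\in H}(1+K_e)/\Phi_W(H)$. This measure does not depend on the types on $J$.

We write $M^2$ using two replicas and sum over these types with weights $\omega_J$. A cycle of length $k$ produces $G_k$, and a segment of length $n$ produces $q^2$ times an entry of $X_{WW'}^n$. Therefore

$$\sum_{\text{types on }J}\omega_JM(H,H')^2\le N^{-|J|}q^{2b}\,\mathbb E\Big[\|X_{WW'}\|^{\sum_in_i}\prod_j|G_{k_j}|\Big].\tag{13}$$

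*Step 4: summing over graphs.* Given $H'$, each segment or cycle is determined by its first directed edge and its length. At most $(2D^2)^m$ subgraphs $H$ therefore have $b+r=m$. Also, $\operatorname{cyc}(H')\le\operatorname{cyc}(H)+b+r$. The Cauchy–Schwarz inequality with weights $(4D^2)^{b+r}$ gives

$$\|\mathcal N\|^2\le\max_H\sum_{H'\supsetneq H}(4\Lambda D^2)^{b+r}\omega_JM(H,H')^2 .$$

Now fix $H$ and the lengths. At most $2b/3$ nodes lie outside $V(H)\cup\{1,2\}$. Once they are chosen, each end of a segment has at most $5D$ possible positions. The number of untyped graphs $J$ is thus at most $2(5D)^{2b}N^{|J|-b/3}$. With Eq. (13), we obtain $\|\mathcal N\|^2\le\zeta$, where

$$\zeta=2\sum_{b+r\ge1}\ \sum_{\sum n_i+\sum k_j\le D}\big(100\Lambda D^4q^2N^{-1/3}\big)^b(4\Lambda D^2)^r\,\mathbb E\Big[\|X_{WW'}\|^{\sum_in_i}\prod_j|G_{k_j}|\Big].$$

The same computation applies to $y$, with $H=\emptyset$ and with $x$ in place of the density of $\nu_{H,W}$. Since $\mathbb E|x|\le2$ and $y_\emptyset=0$, it gives $\|y\|^2\le4\zeta$.

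The event (10) contributes at most $2\sum_{b+r\ge1}(CN^{-1/30})^b(CD^2\eta)^r=o(1)$ to $\zeta$. On its complement, we use $\|X_{WW'}\|\le S$ and $|G_k|\le9q^2S^k$. The sum has at most $4^D$ terms, so the complement contributes at most $(Dq)^{-4D}(CD^4q^2)^D=o(1)$. $\square$

*Proof of Theorem 2(b).* Apply Proposition 1 to a point mass at an arbitrary $W$, with $\bar\chi=\chi_W$, $a=S$, and $\eta=0$. $\square$

### B. Choice of the ensemble

We cannot apply Proposition 1 directly to the uniform law. With polynomially small probability, a few modules are matched only among themselves, which raises $\|X_{WW'}\|$. In addition, the characters of short words have fluctuations of order one. The next proposition, proved in Appendix D, removes both obstacles by conditioning.

**Proposition 2.** *Let $p\ge3$ and $\rho<1$. There are $a<1$ and $\kappa\in(0,1)$ such that the following holds for every $\varepsilon>0$ and all large $q$. Let $\mathcal B$ contain at least a fraction $\varepsilon$ of all structures. Then there are a nonempty $\mathcal C\subseteq\mathcal B$ and a function $\bar\chi$ with $|\bar\chi|\le2q$ for which independent uniform $W,W'\in\mathcal C$ satisfy*

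$$\|X_{WW'}\|\le a\qquad\text{and}\qquad\sum_{k\ge1}|G_k|\le q^{-\kappa}$$

*with probability at least $1-\exp(-q^\kappa)$.*

*Proof of Theorem 1(b).* Take $\delta=\kappa/3$ and $D=\lfloor q^\delta\rfloor$. Suppose that, along a subsequence, the set $\mathcal B=\{W:\operatorname{gain}_W(f)\ge\varepsilon\}$ contains a fraction of the structures bounded away from zero. Proposition 2 gives a subset $\mathcal C$ whose uniform law satisfies the hypothesis of Proposition 1. The average gain on $\mathcal C$ then tends to zero, which contradicts $\mathcal C\subseteq\mathcal B$. $\square$

## VI. Detectability phase diagram and algorithmic infeasibility

In the coordinates $s_\alpha$, the region $S<1$ is a simplex. The region $\rho<1$ is convex, because $\rho$ is a norm, and it contains this simplex. The two boundaries meet only where at most two of the $s_\alpha$ are nonzero.

If all $s_\alpha$ are equal and $p\ge2$, Eq. (2) gives $\rho=2S\sqrt{p-1}/p$. The critical values of $S$ are as follows.

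| $p$ | 2 | 3 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| structure known | 1 | 1 | 1 | 1 | 1 |
| structure unknown | 1 | 1.061 | 1.155 | 1.667 | 5.025 |

Reference [8] found that adding an edge type can make the EM algorithm fail. This does not happen at our threshold, since $\rho$ is nondecreasing in each $s_\alpha$. Infeasibility appears instead as information that low-degree estimators cannot use. For example, $s_\alpha=1/(2\sqrt p)$ gives $\rho<1$ while $S=\sqrt p/2$. A model can thus exceed the KS bound by any prescribed factor and still fall under Theorem 1(b).

Partial knowledge can close the gap. Suppose that the matchings are known to satisfy the relations of a fixed quotient $\bar\Gamma$ of $\Gamma$. The construction and analysis of the polynomial in Sec. IV then hold unchanged, with $\rho$ replaced by the norm of $\mathsf P$ on $\ell^2(\bar\Gamma)$. By Kesten's theorem [13], this norm equals $S$ exactly when $\bar\Gamma$ is amenable. Hence there is no gap for a common matching, for commuting matchings, or for two matchings, which generate a dihedral group.

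## VII. Summary and discussion

We determined the low-degree detectability threshold of a labeled SBM in which each edge type matches the modules in an unknown way. With three or more edge types, it is strictly worse than the threshold under the Nishimori condition. The difference is not statistical, since exhaustive search reaches the KS bound.

The lower bound concerns polynomial estimators and is not a proof of hardness for all efficient algorithms. It excludes superlogarithmic degree only when $q^\delta\gg\log N$. Some growth of $q$ is necessary for a computational gap, because the search of Theorem 2(c) takes polynomial time when $q\log q=O(\log N)$. We did not optimize $\delta$ or the exponent $1/20$, and we did not treat the critical cases $\rho=1$ and $S=1$.

It would be natural to consider matrices $W^\alpha$ with larger row sums next. We expect the threshold to be given again by the norm of Eq. (3) for two independent structures. Our proof of Proposition 2 relies on each $W^\alpha$ being a single matching, so this remains open.

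## Appendix A: Weights of conjugacy classes

Throughout the Appendices, $p\ge3$, and $W,W'$ are independent and uniform unless stated otherwise.

Call $g\in\Gamma$ *minimal* if it is a generator or a cyclically reduced word of length at least two. Every nontrivial element has a reduced form $ugu^{-1}$ with $g$ minimal. Its conjugacy class $[g]$ determines $g$ up to rotation. Call the class *exceptional* if $g$ is a generator, a proper power, or a rotation of its own reversal. We write $\mu_k([g])$ for the total weight of the class. The argument for powers below follows Friedman [21].

**Lemma 2.** *For $k\ge1$,*

$$\sum_{[g]\ne[\mathrm{id}]}\mu_k([g])^2\le k^2\rho^{2k},\qquad\sum_{[g]\text{ exceptional}}\mu_k([g])\le Ck^4\rho^k .$$

*Proof.* The Cayley graph of $\Gamma$ is a tree. Hence every prefix of the reduced form of a word $w$ is the value of a prefix of $w$. By rotating $w$ at such prefixes, we can turn its value into any prescribed minimal element $g$ of its class. This gives $\mu_k([g])\le k\mu_k(g)$, and the first bound follows.

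For a minimal proper power $h^i$, the same observation gives

$$\mu_k(h^i)\le\sum_{k_1+k_2\le k}\mu_{k_1}(h)\mu_{k_2}(h)\rho^{k-k_1-k_2}.$$

By the Cauchy–Schwarz inequality, the sum over $h$ and $2\le i\le k$ is at most $k^3\rho^k$.

If $|g|\ge2$ and $g$ is a rotation of its reversal, the cycle spelling $g$ has a reflection symmetry. The reflection fixes no vertex, since adjacent letters differ. Some rotation of $g$ is therefore $\alpha h\beta h^{-1}$, whose weight is at most $\sum_j\mu_j(\alpha h)\mu_{k-j}(\beta h^{-1})$. The sum over $\alpha,\beta,h$ is at most $p^2k\rho^k$. Finally, each generator has weight at most $\rho^k$. $\square$

## Appendix B: Spectra of random structures

The *module graph* of $W$ is the multigraph on $\{1,\dots,q\}$ whose edges of color $\alpha$ are those of $W^\alpha$. We consider three representations of $\Gamma$, all built from $\mathbf 1^\perp$:

1. $T$, with character $\chi_W$.
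2. $T\otimes T'$, with character $\chi_W\chi_{W'}$.
3. $T\otimes T$ on the orthogonal complement of the identity, with character $\chi_W^2-1$.

Let $R$ be one of them, and let $X=\sum_\alpha s_\alpha R(\alpha)$. For a real polynomial $h$, put $\hat h=h(\mathsf P)\delta_{\rm id}$, $\|h\|=\max_{[-S,S]}|h|$, and

$$F(h)=\operatorname{tr}h(X)-\hat h(\mathrm{id})\dim R=\sum_{g\ne\mathrm{id}}\hat h(g)\operatorname{tr}R(g).$$

Clearly $|F(h)|\le2q^2\|h\|$. The next lemma applies the method of Ref. [18] to the moments of $F$.

**Lemma 3.** *Let $\deg h\le n$, let $n,r\ge1$ be integers, and let $q\ge C(nr)^2$. Then*

$$|\mathbb EF(h)^r|\le\big(C(nr)^8\|h\|\big)^r,\qquad|\mathbb EF(h)-\nu(h)|\le Cn^{12}\|h\|/q,$$

*where $\nu(h)=\lim_{q\to\infty}\mathbb EF(h)$. Moreover, $|\nu(t^k)|\le Ck^6\rho^k$.*

*Proof.* The variable $F(h)^r$ is a linear combination, with coefficients independent of $q$, of products of fixed-point counts of nontrivial elements. Their total length is at most $m=2nr$. The factors from $W$ and $W'$ are independent.

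For one structure, such a product counts tuples of closed walks in the module graph. We group the tuples by their *shape*, the colored graph they trace together with their starting points. Let $y=1/q$ and $q\ge2m$. A shape with $v$ vertices and $E_\alpha$ edges of color $\alpha$ has expected count

$$y^{\sum_\alpha E_\alpha-v}\ \frac{\prod_{i=0}^{v-1}(1-iy)}{\prod_\alpha\prod_{i=1}^{E_\alpha}(1-(2i-1)y)} .$$

A closed walk in a tree has trivial value. Every component therefore contains a cycle, and $\sum_\alpha E_\alpha\ge v$. It follows that $\mathbb EF(h)^r=\mathcal P(y)/\mathcal Q(y)$, where $\mathcal Q(y)=\prod_{i=1}^m(1-(2i-1)y)^{2p}$ and $\mathcal P$ is a polynomial of degree at most $2pm$.

The polynomial $\mathcal H=y^{2r}\mathcal P$ has degree at most $d=(2p+1)m$. It is bounded by $(2\|h\|)^r$ at $y=1/q$ for all even $q\ge q_0=4d^2$. Every point of $[0,1/q_0]$ is within $q_0^{-2}$ of one of these points.

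On this interval, the Markov brothers' inequality gives $\sup|\mathcal H'|\le\frac12q_0^2\sup|\mathcal H|$. Hence $\sup|\mathcal H|\le2(2\|h\|)^r$, and by iteration $\sup|\mathcal H^{(j)}|\le2q_0^{2j}(2\|h\|)^r$. Also $1\ge\mathcal Q\ge1-2pm^2y\ge1/2$ there. Taylor's theorem at zero with $j=2r$ gives the first bound. With $r=1$ and $j=3$, it gives the second.

It remains to bound $\nu$. A generator has no fixed point. For any other minimal $g$, the shapes have minimum degree at least two, so only disjoint unions of cycles survive as $q\to\infty$. Thus $\lim\mathbb E\operatorname{fix}(g)\le|g|$ and $\lim\mathbb E\operatorname{fix}(g)^2\le2|g|^2$.

If $[g]$ is not exceptional, a walk goes around its cycle once, and the cycle has no symmetry. Two such walks are either identical or disjoint. The two limits are then $1$ and $2$, so $\lim\mathbb E\operatorname{tr}R(g)=0$ in all three cases. Lemma 2 now bounds $\nu(t^k)$. $\square$

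**Lemma 4.** *Let $0<a<b<S$. There are real polynomials $\varphi_n$ of degree at most $Cn$ such that $0\le\varphi_n\le1$ on $[-S,S]$, $|\varphi_n|\le\mathrm e^{-n}$ on the complex disk $|z|\le a$, and $\varphi_n(t)\ge1-\mathrm e^{-n}$ for $b\le|t|\le S$.*

*Proof.* The union of the disk and $[-S,S]$ has connected complement. Consider the function that equals $1/200$ on the disk, equals $199/200$ for $|t|\ge b$, and is linear in between. By Mergelyan's theorem, it is within $1/200$ of a polynomial $u$, which we may take real by symmetry. Set

$$\varphi_n=\sum_{j>n}\binom{2n+1}{j}u^j(1-u)^{2n+1-j}.$$

Where $|u|\le0.01$, we have $|\varphi_n|\le4^n(0.0101)^n\le\mathrm e^{-n}$. The same bound holds for $1-\varphi_n$ where $|1-u|\le0.01$. On $[-S,S]$, $\varphi_n$ is a binomial probability. $\square$

The next statement is a case of strong convergence. It is due to Bordenave and Collins [16] for representations 1 and 3, and Ref. [17] treats the analog of representation 2 for permutations. We include its short derivation.

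**Lemma 5.** *For each of the three representations and every $b>\rho$, $\mathbb P(\|X\|\ge b)\to0$.*

*Proof.* We may assume $b<S$. Take $a\in(\rho,b)$ and $n=\lceil3\log q\rceil$. By Cauchy's estimate, the coefficient of $t^k$ in $\varphi_n$ is at most $\mathrm e^{-n}a^{-k}$ in modulus, so $|\nu(\varphi_n)|\le C\mathrm e^{-n}$. Lemma 3 gives

$$(1-\mathrm e^{-n})\,\mathbb P(\|X\|\ge b)\le\mathbb E\operatorname{tr}\varphi_n(X)\le(q^2+C)\mathrm e^{-n}+Cn^{12}/q\to0 .\qquad\square$$

Proposition 1 requires a much smaller failure probability. We obtain it by excluding atypical structures one at a time, using the localization formula known from Schrödinger operators [22].

**Lemma 6.** *For every $a>\rho$, there is a set $\mathcal R$ containing almost all structures such that*

$$\mathbb P\big(W,W'\in\mathcal R,\ \|X_{WW'}\|>a\big)\le\mathrm e^{-q/C}\qquad\text{for large }q .$$

*Proof.* Fix $a'\in(\rho,a)$. Let $\mathcal R$ consist of those $W$ for which $\|\sum_\alpha s_\alpha T_\alpha\|\le a'$, and for which $\|X_{W^*W}\|\le a'$ holds for at least half of all $W^*$. By Lemma 5, $\mathcal R$ contains almost all structures.

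Fix $W'\in\mathcal R$, and let $\mathcal A=\{W^*:\|X_{W^*W'}\|\le a'\}$. Let $d(W)$ be the least number of modules whose partners in $W$ differ from those in a member of $\mathcal A$. Switching two edges of a matching changes $d$ by at most four. Exposing the matchings edge by edge therefore gives a martingale with $pq/2$ increments bounded by four [23]. Since $\mathbb P(d=0)\ge1/2$, Azuma's inequality gives $\mathbb P(d>\xi q)\le\mathrm e^{-q/C}$ for each fixed $\xi>0$.

It remains to show that, for small $\xi$, the conditions $W\in\mathcal R$ and $d(W)\le\xi q$ imply $\|X_{WW'}\|\le a$. Take a closest $W^*\in\mathcal A$, and let $U_0$ be the set of modules where it differs from $W$. For an integer $r$, define

$$t_\sigma=\frac\pi2\min\{1,\operatorname{dist}_W(\sigma,U_0)/r\},\qquad\mathsf S=\operatorname{diag}(\sin t_\sigma),\qquad\mathsf C=\operatorname{diag}(\cos t_\sigma).$$

The support of $\mathsf C$ has size at most $\xi'q$, where $\xi'=(p+1)^r\xi$. We use three facts:

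- The entries of $\mathsf SW^\alpha\mathsf S+\mathsf CW^\alpha\mathsf C$ are $W^\alpha_{\sigma\tau}\cos(t_\sigma-t_\tau)$.
- We have $\mathsf SW^\alpha\mathsf S=\mathsf SW^{*\alpha}\mathsf S$, because $\mathsf S$ vanishes on $U_0$.
- Multiplying $\mathbf 1\mathbf 1^\top/q$ by $\mathsf S$ on both sides changes it by at most $2\sqrt{\xi'}$ in norm.

Together they give

$$\|T_\alpha-\mathsf ST^*_\alpha\mathsf S-\mathsf CW^\alpha\mathsf C\|\le2r^{-2}+2\sqrt{\xi'} .$$

Let $v=(v_\sigma)$ be a unit vector in $\mathbb R^q\otimes\mathbb R^q$, and substitute this decomposition into $\langle v,X_{WW'}v\rangle$. The terms with $\mathsf S$ contribute at most $a'\sum_\sigma\sin^2t_\sigma\|v_\sigma\|^2$ in modulus. With $y_\sigma=\cos t_\sigma\|v_\sigma\|$, the terms with $\mathsf C$ contribute at most

$$\sum_\alpha s_\alpha\langle y,W^\alpha y\rangle\le(a'+S\xi')\|y\|^2 .$$

Here we used $W\in\mathcal R$ and the small support of $y$. Thus $\|X_{WW'}\|\le a'+S(\xi'+2r^{-2}+2\sqrt{\xi'})$. Choose $r$ large and then $\xi$ small. $\square$

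## Appendix C: Short cycles of the module graph

A *pattern* $z$ is an isomorphism class of properly edge-colored cycles of length $|z|\ge2$. Let $n_z$ count the cycles of pattern $z$ in the module graph, and let $\lambda_z=\mathbb En_z$. The argument below is standard; see Ref. [24] for permutations.

**Lemma 7.** *Let $L=\lfloor\gamma\log q\rfloor$ with $\gamma>0$ sufficiently small.*

(a) *For almost all $W$, no connected subgraph with at most $L$ edges has more edges than vertices.*

(b) *The law of $(n_z)_{|z|\le L}$ is within $o(1)$, in total variation, of the law $\mathbb Q$ of independent Poisson variables with means $\lambda_z$. These means are at most $2$.*

*Proof.* A given properly colored graph with $m\le2L$ edges is present with probability between $q^{-m}$ and $(q-4L)^{-m}$. This gives $\lambda_z\le2$. A subgraph violating (a) contains a subdivided theta graph, figure eight, or dumbbell. The expected number of these with at most $L$ edges is at most $C^L/q$.

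For (b), let $I_Z$ indicate the presence of a colored cycle $Z$ with $|Z|\le L$, and let $\pi_Z=\mathbb EI_Z$. We use the following Stein–Chen bound [25, Chap. 10]. Suppose that, for each $Z$, a family $(J_{Z'Z})_{Z'}$ on the same probability space has the law of $(I_{Z'})_{Z'}$ given $I_Z=1$. Then the total variation distance of $(I_Z)$ from independent Poisson variables with the same means is at most

$$\sum_Z\pi_Z\Big(\pi_Z+\sum_{Z'\ne Z}\mathbb E|J_{Z'Z}-I_{Z'}|\Big).\tag{14}$$

We construct $J$ by inserting the edges of $Z$ one at a time. To insert an edge, we match its endpoints to each other and their former partners to each other. This produces the conditional law and removes only edges that meet $Z$.

If $Z'$ is disjoint from $Z$, then $J_{Z'Z}\ge I_{Z'}$, and the expected difference is at most $CL^2\pi_{Z'}/q$. For the cycles $Z'\ne Z$ that meet $Z$, we bound the difference by the sum. The sum of their probabilities $\pi_{Z'}$ is at most $C^L/q$.

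To bound their conditional probabilities, trace $Z'$ from a vertex of $Z$. Each edge outside $Z$ has conditional probability at most $1/(q-4L)$ and at most $q$ possible endpoints. The last such edge ends on $Z$, so it has at most $L$ possible endpoints. Hence $\sum_{Z'}\mathbb EJ_{Z'Z}\le C^L/q$ for these cycles as well.

Since $\sum_Z\pi_Z\le C^L$, the bound (14) is at most $C^L/q$. This tends to zero for small $\gamma$. $\square$

## Appendix D: Proof of Proposition 2

Fix $\rho<a<b<\min(1,S)$. Take $\gamma$ as in Lemma 7, small enough that $\kappa_1=\gamma\log(1/b)\le1$. Let $\ell=\lfloor\gamma'\log q\rfloor$, where $\gamma'\in(0,\gamma)$ is so small that $p^\ell\le q^{\kappa_1/40}$. Put $\kappa_2=\gamma'\log(1/\rho)$.

We fix the numbers of cycles shorter than $\ell$. Words of length up to $L$ are then handled by Lemma 7, and longer words by Lemma 3.

*The set $\mathcal C$.* Split the cycle counts as $\mathbf n=(\mathbf n^-,\mathbf n^+)$, according to whether $|z|<\ell$ or $\ell\le|z|\le L$. Call $W$ *regular* if it satisfies three conditions:

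- It belongs to the set $\mathcal R$ of Lemma 6.
- It has the property in Lemma 7(a).
- Its value of $\mathbf n$ is at most twice as probable under $\mathbb P$ as under $\mathbb Q$.

Almost all structures are regular. The vector $\mathbf n^-$ takes at most $\mathcal M=(q+1)^{p^\ell}$ values. By averaging, there is a value $\mathbf m$ such that $\mathcal C=\{W\in\mathcal B\text{ regular}:\mathbf n^-=\mathbf m\}$ satisfies

$$\mathbb P(\mathcal C)\ge\frac\varepsilon8\Big[\mathbb Q(\mathbf n^-=\mathbf m)+\frac1{\mathcal M}\Big].$$

This has two consequences for large $q$:

(i) $\mathbb P(\mathcal C)\ge\exp(-q^{\kappa_1/30})$.

(ii) The law of $\mathbf n^+$ given $\mathcal C$ is at most $16/\varepsilon$ times its law under $\mathbb Q$.

By (i) and Lemma 6, $\|X_{WW'}\|\le a$ holds on $\mathcal C\times\mathcal C$ except with conditional probability $\mathrm e^{-q/C}$.

*The function $\bar\chi$.* Suppose that $w$ is conjugate to a minimal $g$ with $|g|\ge2$. Let $\operatorname{fix}_z(w)$ be the number of vertices of a cycle of pattern $z$ from which $g$ spells a closed walk within that cycle. If $g$ is a generator, set $\operatorname{fix}_z(w)=0$.

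Let $\mathsf F$ be the matrix of these numbers, indexed by the classes $[g]$ with $|g|\le k$ and the patterns $z$. Its entries are at most $k$. Each row has at most $k$ nonzero entries, because a prefix of $g$ spells $z$. Each column has at most $k$, because there are two directions and at most $k/2$ windings. Hence $\|\mathsf F\|\le k^2$.

A closed walk spelling a cyclically reduced word traces a connected graph of minimum degree at least two. If $W$ is regular and the length is at most $L$, this graph is a cycle. Thus, for $w\ne\mathrm{id}$ with $|w|\le L$,

$$\chi_W(w)=-1+\sum_{|z|\le L}n_z\operatorname{fix}_z(w).$$

For these words, define $\bar\chi(w)$ by the same formula, with $n_z$ replaced by $m_z$ if $|z|<\ell$ and by $\lambda_z$ otherwise. Set $\bar\chi(w)=q-1$ if $w=\mathrm{id}$, and $\bar\chi(w)=0$ for all remaining words. Then $|\bar\chi|\le q+2L^2\le2q$.

*Lengths $k\le L$.* Let $\eta_z=n_z-\lambda_z$ for $\ell\le|z|\le L$, and $\eta_z=0$ otherwise. Define $\eta'$ in the same way from $W'$. On $\mathcal C\times\mathcal C$,

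$$G_k=\eta^\top\mathsf A\eta',\qquad\mathsf A=\mathsf F^\top\operatorname{diag}\big(\mu_k([g])\big)\mathsf F .$$

This vanishes for $k<\ell$. In general, $\|\mathsf A\|_{\rm HS}\le k^5\rho^k$ by Lemma 2.

Under $\mathbb Q$, we have $\mathbb E\exp(\pm\langle v,\eta\rangle)\le\mathrm e^2$ for every unit vector $v$. Hence $\|\langle v,\eta\rangle\|_{L^r}\le Cr\|v\|_2$ for all $v$ and $r\ge2$. Applying this to $\eta$ and then, with Minkowski's inequality, to $\eta'$ gives

$$\|\eta^\top\mathsf A\eta'\|_{L^r}\le Cr^2k^5\rho^k .$$

Take $r=q^{\kappa_2/5}$, and use $\rho^\ell\le Cq^{-\kappa_2}$, Markov's inequality, and (ii). We obtain $|G_k|\le q^{-\kappa_2/2}$ for all $k\le L$, except with conditional probability $(16/\varepsilon)^2L\exp(-q^{\kappa_2/5})$.

*Lengths $k>L$.* Here $G_k=F(t^k)$ for representation 2. On the event $\|X_{WW'}\|\le a$, we have $|G_k|\le2q^2a^k$. The terms with $k>K$ therefore sum to at most $1/q$, for some $K=O(\log q)$.

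For $L<k\le K$, let $h_k=t^k(1-\varphi_n)$. Choose $n=O(\log q)$ so large that $\mathrm e^{-n}\le\min\{q^{-3},(b/S)^K\}$. Then $\|h_k\|\le b^k\le q^{-\kappa_1}$. On the same event, $|G_k-F(h_k)|\le2/q$.

Apply Lemma 3 with the least even $r\ge q^{\kappa_1/20}$. It gives $\|F(h_k)\|_{L^r}\le C(r\log q)^8q^{-\kappa_1}$, and so

$$\mathbb P\big(|F(h_k)|>q^{-\kappa_1/2}\big)\le\exp(-q^{\kappa_1/20}).$$

By (i), conditioning on $\mathcal C\times\mathcal C$ multiplies this probability by at most $\exp(2q^{\kappa_1/30})$. A union bound over the $O(\log q)$ values of $k\le K$ proves the proposition for any $\kappa<\min(\kappa_1/20,\kappa_2/5)$. $\square$
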